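# A Short Proof of Certified Unlearning for Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Koloskova et al. (2025) show that noisy fine-tuning with clipped gradients achieves certified unlearning for an arbitrary loss function. Their proof uses privacy amplification by iteration and shifted Rényi divergences. We prove their theorem, with the same constants and parameter range, from ordinary composition of Gaussian mechanisms. Without regularization, a one-line substitution writes the final model as a sum of $T$ Gaussian releases. In the regularized regime of the theorem, the last noise vector alone suffices. A variant of the substitution gives their refined Rényi bound for arbitrary step sizes and noise levels.

## 1. Introduction

Machine unlearning asks us to remove the influence of some training examples from a model without retraining it. A certified method also proves that its output is hard to distinguish from a model produced without those examples. Most certificates require a convex or smooth loss. Koloskova et al. (2025) avoid both assumptions: their primary method clips the trained model and then takes noisy, clipped gradient steps on the retained data.

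The obstacle to a direct analysis is the starting point. It depends on the forgotten data, so a composition theorem cannot be applied to the trajectory as it stands. The original proof therefore tracks a hybrid of the Rényi divergence and the $\infty$-Wasserstein distance between two trajectories.

We observe that the hybrid is unnecessary. Cut the starting point into $T$ equal pieces and add one piece to each update. Without regularization, every modified update is a bounded vector plus fresh Gaussian noise, and the modified updates sum to the final model. Composition now applies directly.

This paper makes three contributions:

- **A short proof of the main theorem.** We prove the gradient clipping guarantee of Koloskova et al. (2025, Theorem 4.1) as stated. The only tool is a standard Gaussian calculation, which we include.
- **The refined bound.** The same idea proves their Rényi bound for varying step sizes and noise levels (their Theorem A.9).
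- **The role of the certifying algorithm.** The theorem asserts that a certifying algorithm exists. We exhibit one that works on the whole stated range. We also treat the one used in the original proof, and show that it needs a larger constant on part of the unregularized range.

Their model clipping guarantee concerns a different algorithm, has an independent proof, and is not treated here.

### 1.1 Related Work

**Amplification by iteration.** Feldman et al. (2018) introduced shifted Rényi divergences. The idea of paying for an initial discrepancy in equal installments is theirs. Altschuler and Talwar (2022) developed the method on bounded domains, and Bravo et al. (2025) extended it to maps with a general modulus of continuity.

**Couplings and interpolation.** Balle et al. (2019) gave a coupling proof of amplification by iteration. The arguments closest to ours are shifted composition (Altschuler and Chewi, 2023) and shifted interpolation (Bok et al., 2024), which descend from Arnaudon et al. (2006). They replace shifted divergences by an auxiliary process that travels from one trajectory to the other, and apply composition to that process. Our substitution is in this spirit. The simplification is that clipping lets us rewrite each run separately, by an explicit formula.

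**Certified unlearning.** Dolgova and Stich (2026) extend the shifted-divergence proof of Koloskova et al. to block-wise noise. They also point out that the guarantee makes the output close to that of a run with a random starting point. Our proof shows that the gradients can be dropped from that reference run as well.

## 2. Problem Statement

A training algorithm $\mathcal A$ maps a dataset $\mathcal D$ to a model in $\mathbb R^d$. Given a forget set $\mathcal D_f\subset\mathcal D$, let $\mathcal D_r=\mathcal D\setminus\mathcal D_f$. For random variables, or their laws, write $X\approx_{\varepsilon,\delta}Y$ if every measurable set $E$ satisfies

$$
\Pr[X\in E]\le e^\varepsilon\Pr[Y\in E]+\delta
\quad\text{and}\quad
\Pr[Y\in E]\le e^\varepsilon\Pr[X\in E]+\delta .
$$

**Definition 2.1** ($(\varepsilon,\delta)$-unlearning; Koloskova et al., 2025). An algorithm $\mathcal U$ achieves $(\varepsilon,\delta)$-unlearning for $\mathcal A$ if some *certifying algorithm* $\bar{\mathcal A}$ satisfies

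$$
\mathcal U(\mathcal A(\mathcal D),\mathcal D,\mathcal D_f)\approx_{\varepsilon,\delta}\bar{\mathcal A}(\mathcal D_r)
\qquad\text{for all }\mathcal D_f\subset\mathcal D .
$$

Throughout, $L=\log(1/\delta)$. For laws with densities $p,p'$ and $q>1$, the Rényi divergence is $\mathrm D_q=\frac1{q-1}\log\int p^q(p')^{1-q}$. At $q=1$ it is the Kullback–Leibler divergence.

## 3. Algorithm

**Gradient clipping.** Let $\Pi_C$ be the projection onto the Euclidean ball of radius $C$ about the origin, and fix $C_0,C_1>0$. The algorithm starts from $x_0=\Pi_{C_0}(\mathcal A(\mathcal D))$, computes

$$
x_t=(1-\gamma\lambda)\,x_{t-1}-\gamma\,\Pi_{C_1}(g_t)+\xi_t,\qquad t=1,\dots,T, \tag{1}
$$

and outputs $x_T$. The $\xi_t\sim\mathcal N(0,\sigma^2I_d)$ are independent of each other and of the training and minibatch randomness. The vector $g_t=G_t(x_{t-1})$ is a stochastic gradient computed on $\mathcal D_r$. We assume only that the maps $G_t$ are measurable.

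**Certifying algorithms.** Two other runs of (1) never access the forget set.

- The *null run* has $x_0=0$ and $G_t\equiv0$. Its output is a centered Gaussian vector.
- The *retrained run* has $x_0=\Pi_{C_0}(\mathcal A(\mathcal D_r))$ and the same maps $G_t$ as the actual run. This is the certifying algorithm in the original proof.

## 4. Theoretical Analysis

We state the guarantees and explain the argument, then compare it with earlier proofs. Full proofs are in Appendix A.

### 4.1 Unlearning Guarantees

**Theorem 4.1** (Gradient clipping; Koloskova et al., 2025). *Let $T\ge1$, $\gamma>0$, $\delta\in(0,1)$ and $0<\varepsilon<3L$. Algorithm (1) achieves $(\varepsilon,\delta)$-unlearning in each of the following cases.*

1. *$\lambda=0$ and*
$$\sigma^2=\frac{9L}{\varepsilon^2T}\,(C_0+C_1\gamma T)^2 .$$
2. *$\gamma\lambda\in(\frac12,1)$ and*
$$\sigma^2=\frac{72\gamma\lambda L}{\varepsilon^2}\Big(C_0(1-\gamma\lambda)^T+\frac{C_1}{\lambda}\Big)^2 .$$

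Case 1 rests on the identity

$$
x_T=\sum_{t=1}^T\Big(\frac{x_0}{T}-\gamma\,\Pi_{C_1}(g_t)+\xi_t\Big).
$$

Given the earlier summands, each summand is Gaussian with a mean of norm at most $C_0/T+\gamma C_1$. In case 2, the starting point and all the gradients together contribute a vector of norm at most $C_0(1-\gamma\lambda)^T+C_1/\lambda$. The last noise vector is large enough to hide it.

In both cases the null run certifies the algorithm. Hence, at these noise levels, running (1) and then fine-tuning on $\mathcal D_r$ is $(\varepsilon,\delta)$-indistinguishable from training on $\mathcal D_r$ from a Gaussian initialization.

The same proof handles the retrained run, with all distances doubled.

**Proposition 4.2** (The retrained run). *Let $c_*=\frac92-3\sqrt2\approx0.257$. In the setting of Theorem 4.1:*

*(a) The retrained run is also a certifying algorithm in case 2. It is one in case 1 if $\varepsilon\le c_*L$, or if $9$ is replaced by $18$.*

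*(b) For each $c\in(c_*,3)$, there is an instance of case 1 with $\varepsilon=cL$ in which the retrained run is not a certifying algorithm.*

Thus a proof of Theorem 4.1 on its full range must change the certifying algorithm, as ours does.

Finally, we recover the refined bound, which compares the actual run with the retrained run. Allow step $t$ to use its own step size $\gamma_t\ge0$ and noise level $\sigma_t>0$, with $\lambda\ge0$ and $\gamma_t\lambda<1$. For $0\le t\le T$, put

$$
w_t=\prod_{k=t+1}^T(1-\gamma_k\lambda),\qquad
R_t=w_0C_0+C_1\sum_{s=1}^tw_s\gamma_s,\qquad
V_t=\sum_{s=1}^tw_s^2\sigma_s^2 .
$$

**Theorem 4.3** (General schedules; Koloskova et al., 2025, Theorem A.9). *Let $x_T'$ be the output of the retrained run. For every $q\ge1$,*

$$
\mathrm D_q(x_T\,\|\,x_T')\le\frac{2qR_T^2}{V_T}.
$$

*Consequently, $\mathrm D_q(x_T\|x_T')\le\sum_{t=1}^T qa_t^2/(2\sigma_t^2)$ whenever $\sum_{t=1}^Tw_ta_t=2R_T$.*

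The weights $w_t$ are those obtained by solving the recursion in the original proof. The products printed there have an indexing slip, which has no effect when the step size is constant.

To prove Theorem 4.3, we lay the weighted starting point and gradient steps end to end as a path. We then cut the path into pieces whose lengths are proportional to the weighted noise variances.

### 4.2 Theoretical Comparison

| Argument | Auxiliary object | Tracked between two trajectories | Parameters to choose |
|---|---|---|---|
| Shifted divergences (Koloskova et al., 2025) | Infimum of $\mathrm D_q$ over a Wasserstein ball | Shifted divergence and remaining shift | $T$ shifts |
| Shifted interpolation (Bok et al., 2024) | A third, coupled process | Distance to that process | $T$ interpolation weights |
| This paper, Theorem 4.1 | The increments plus $x_0/T$ in case 1, none in case 2 | Nothing | None |

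*Table 1. What each argument needs beyond Gaussian composition and conversion to $(\varepsilon,\delta)$.*

**Shifted divergences.** The original proof imports the shift-reduction lemma of Feldman et al. (2018) and proves two further lemmas about the update map. It then solves a recursion and selects the shifts. None of these steps appears in our proof of Theorem 4.1.

That recursion also requires the remaining shifts to be nonnegative, which the original proof does not check. For general schedules its choice can violate this condition, for example when $T=2$, $\lambda=0$ and nearly all the variance is in the first step. Our proof of Theorem 4.3 covers such schedules.

**Shifted interpolation.** The theorem of Bok et al. (2024) is stated for Lipschitz update maps, whereas (1) may be discontinuous, so it would first have to be adapted. Their method exploits contractivity of nonlinear updates, which ours does not. Theorem 4.1 needs only the boundedness of the clipped gradients.

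## 5. Conclusion and Future Work

The gradient clipping guarantee follows from Gaussian composition after regrouping the terms of the final iterate. The proof also shows that the prescribed noise hides the retained-data gradients along with the trained model. A natural next question is which verifiable properties of a network would allow a certificate that hides only the influence of the forget set.

## A. Proofs

### A.1 Theorem 4.1: Gradient Clipping

**Preliminaries.** The following lemma is the usual composition bound for Gaussian mechanisms (Abadi et al., 2016; Bun and Steinke, 2016; Mironov, 2017). We include its proof, so that Theorem 4.1 relies on no outside result.

**Lemma A.1.** *Let $P,P'$ be laws of a sequence $y_1,\dots,y_n\in\mathbb R^d$. Suppose that, given $y_1,\dots,y_{t-1}$, the vector $y_t$ has law $\mathcal N(m_t,v_tI_d)$ under $P$ and $\mathcal N(m_t',v_tI_d)$ under $P'$. Here $m_t,m_t'$ are functions of $y_1,\dots,y_{t-1}$, and $v_t>0$ is constant. Let $\mu>0$ satisfy $\sum_t\|m_t-m_t'\|^2/v_t\le\mu^2$ everywhere.*

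*Then $\mathrm D_q(P\|P')\le q\mu^2/2$ for all $q>1$. Moreover, $P\approx_{\varepsilon,\delta}P'$ provided that*

$$
\mu^2/2+\mu\sqrt{2L}\le\varepsilon . \tag{2}
$$

*Proof.* Let $p,p'$ be the densities. Let $\tilde p$ be the density of the same form with conditional means $qm_t+(1-q)m_t'$. Completing the square in each factor gives

$$
p^q(p')^{1-q}=\tilde p\,\exp\Big(\frac{q(q-1)}2\sum_t\frac{\|m_t-m_t'\|^2}{v_t}\Big)\le\tilde p\,e^{q(q-1)\mu^2/2}.
$$

Integrating proves the first claim. Next, considering whether or not $p\le e^\varepsilon p'$ shows that

$$
p\le e^\varepsilon p'+e^{-(q-1)\varepsilon}p^q(p')^{1-q}\le e^\varepsilon p'+e^{(q-1)(q\mu^2/2-\varepsilon)}\,\tilde p .
$$

For $q=1+\sqrt{2L}/\mu$, condition (2) makes the last exponent at most $-L$. Integrating over $E$ gives $P(E)\le e^\varepsilon P'(E)+\delta$. The reverse inequality follows by symmetry. ∎

When $\varepsilon<3L$, condition (2) holds as soon as

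$$
\mu^2\le\frac{2\varepsilon^2}{9L}, \tag{3}
$$

because its two terms are then at most $\varepsilon/3$ and $2\varepsilon/3$.

**Main proof.** We compare the actual run with the null run. The inequalities defining $\approx_{\varepsilon,\delta}$ are preserved by averaging, so we may condition on the training and minibatch randomness. This fixes $x_0$ and the maps $G_t$.

*Case 1.* In either run, set

$$
y_t=\frac{x_0}{T}-\gamma\,\Pi_{C_1}(g_t)+\xi_t,
\qquad\text{so that}\qquad
x_t=\Big(1-\frac tT\Big)x_0+y_1+\dots+y_t .
$$

The second formula shows that $g_t=G_t(x_{t-1})$ is a function of $y_1,\dots,y_{t-1}$. Given these vectors, $y_t$ is therefore Gaussian with covariance $\sigma^2I_d$. Its mean has norm at most $C_0/T+\gamma C_1$, and is zero in the null run. So Lemma A.1 applies with

$$
\mu^2=\frac{T\,(C_0/T+\gamma C_1)^2}{\sigma^2}=\frac{\varepsilon^2}{9L},
$$

which satisfies (3). Both runs output the same function $y_1+\dots+y_T$ of their sequences, so the outputs are $(\varepsilon,\delta)$-indistinguishable.

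*Case 2.* Put $\rho=1-\gamma\lambda$. Unrolling (1) gives

$$
x_T=b+\sum_{t=1}^T\rho^{T-t}\xi_t,
\qquad
b=\rho^Tx_0-\gamma\sum_{t=1}^T\rho^{T-t}\,\Pi_{C_1}(g_t).
$$

The vector $b$ does not depend on $\xi_T$. It has norm at most $C_0\rho^T+C_1/\lambda$, and is zero in the null run. Use the same $\xi_1,\dots,\xi_{T-1}$ in both runs and condition on them too. The outputs are then Gaussians with covariance $\sigma^2I_d$ whose means differ by $b$. So Lemma A.1 applies with $n=1$ and

$$
\mu^2=\frac{(C_0\rho^T+C_1/\lambda)^2}{\sigma^2}=\frac{\varepsilon^2}{72\gamma\lambda L}\le\frac{\varepsilon^2}{36L},
$$

which satisfies (3). ∎

### A.2 Proposition 4.2: The Retrained Run

*(a)* Repeat the proof above with the retrained run in place of the null run, conditioning on its starting point as well. Both runs obey the same norm bounds, so the triangle inequality multiplies $\mu^2$ by $4$.

Condition (3) still holds in case 2, and it holds in case 1 with the constant $18$. With the constant $9$, we have $\mu^2=4\varepsilon^2/(9L)$. Condition (2) then reads $\frac{2\varepsilon}{9L}+\frac{2\sqrt2}3\le1$, which is $\varepsilon\le c_*L$.

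*(b)* Take $d=T=1$, a constant loss, $\mathcal A(\mathcal D)=C_0$ and $\mathcal A(\mathcal D_r)=-C_0$. The outputs have laws $P=\mathcal N(C_0,\sigma^2)$ and $P'=\mathcal N(-C_0,\sigma^2)$. Put

$$
\theta=\frac{C_0}{C_0+\gamma C_1},\qquad
\mu=\frac{2C_0}\sigma=\frac23\theta c\sqrt L,\qquad
a=\frac3{2\theta}-\frac{c\theta}3 .
$$

Since $c\in(c_*,3)$, we can fix $\gamma$ so small that $0<a<\sqrt2$.

Under $P$, the log-likelihood ratio $\ell=\log(dP/dP')$ has law $\mathcal N(\mu^2/2,\mu^2)$. Let $E=\{\ell\ge\varepsilon+\log2\}$, and let $Z$ be standard normal. As $L\to\infty$,

$$
P(E)-e^\varepsilon P'(E)\ge\tfrac12P(E)=\tfrac12\Pr\big[Z\ge a\sqrt L+o(1)\big]=e^{-(a^2/2+o(1))L}.
$$

This exceeds $\delta=e^{-L}$ for large $L$. ∎

### A.3 Theorem 4.3: General Schedules

**Preliminaries.** We use two standard facts (van Erven and Harremoës, 2014). First, $\mathrm D_q$ is nondecreasing in $q$. Second, applying the same Markov kernel to both laws cannot increase $\mathrm D_q$.

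By the first fact, it suffices to treat $q>1$ and let $q\downarrow1$. We may also condition on the variable $\omega$ consisting of both starting points and the shared maps $G_t$. Indeed, $e^{(q-1)\mathrm D_q}$ for the pairs $(\omega,x_T)$ and $(\omega,x_T')$ is the average of its conditional values, and the second fact lets us discard $\omega$.

**Main proof.** In either run, unrolling gives

$$
w_tx_t=b_t+\sum_{s=1}^tw_s\xi_s,
\qquad
b_t=w_0x_0-\sum_{s=1}^tw_s\gamma_s\Pi_{C_1}(g_s).
$$

Let $B:[0,R_T]\to\mathbb R^d$ be the piecewise linear path with $B(0)=0$ and $B(R_t)=b_t$ for $0\le t\le T$. Clipping gives $\|b_0\|\le R_0$ and $\|b_t-b_{t-1}\|\le R_t-R_{t-1}$, so $B$ is well defined and $1$-Lipschitz. Its restriction to $[0,R_t]$ is determined by $\xi_1,\dots,\xi_{t-1}$.

Let $\kappa=\min_{1\le t\le T}R_t/V_t$, attained at $t=n$. Both $\kappa$ and $n$ are the same for the two runs. For $1\le t\le n$, set

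$$
m_t=B(\kappa V_t)-B(\kappa V_{t-1}),\qquad y_t=m_t+w_t\xi_t,\qquad v_t=w_t^2\sigma_t^2 .
$$

Since $\kappa V_t\le R_t$, the vector $m_t$ is determined by $\xi_1,\dots,\xi_{t-1}$. These can be recovered successively from $y_1,\dots,y_{t-1}$, using $\xi_s=(y_s-m_s)/w_s$. Hence $y_t$ has conditional law $\mathcal N(m_t,v_tI_d)$ given $y_1,\dots,y_{t-1}$.

The Lipschitz bound gives $\|m_t\|\le\kappa v_t$ in both runs, for every history. So Lemma A.1 applies with

$$
\mu^2=\sum_{t=1}^n\frac{(2\kappa v_t)^2}{v_t}=4\kappa^2V_n\le\frac{4R_T^2}{V_T},
$$

where we used $\kappa\le R_T/V_T$ and $V_n\le V_T$.

Since $\kappa V_n=R_n$, the sum telescopes to $y_1+\dots+y_n=w_nx_n$. In both runs, the output is obtained by dividing this sum by $w_n$ and performing the remaining $T-n$ steps. This is the same Markov kernel for both, so

$$
\mathrm D_q(x_T\|x_T')\le\frac{q\mu^2}2\le\frac{2qR_T^2}{V_T}.
$$

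Finally, if $\sum_tw_ta_t=2R_T$, then Cauchy–Schwarz gives $4R_T^2\le V_T\sum_ta_t^2/\sigma_t^2$, which proves the second claim. ∎
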